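# The Exact Range of Hub Step Sizes for Multi-Tier Federated Learning with Unlimited Local Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tiered Decentralized Coordinate Descent (TDCD) trains a model on features split across $N$ silos, with $Q$ local steps between communication rounds. Its guarantees require a learning rate of order $1/Q$. We determine when this restriction can be removed for convex losses. Although it is unnecessary for two silos and any convex quadratic, we give a strongly convex two-silo loss on which TDCD diverges. We then let each hub scale its update, and find exactly which scalings give convergence for every $Q$. They form a polytope. For a common scaling the threshold is $\min\{3/(2N),\,1/(N-1)\}$, strictly between the classical sufficient value $1/N$ and the quadratic threshold $2/N$. We also give a stochastic convergence bound beyond the classical range, with a noise term that is logarithmic in $Q$.

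**Index Terms:** vertical federated learning, coordinate descent, local steps, stability, counterexamples

## 1. Introduction

In vertical federated learning, several organizations hold different features of the same samples. Each trains its own block of the model, using stale information about the other blocks. Das and Patterson [1] introduced TDCD for the case where each organization, or silo, also spreads its samples over many clients. The method saves communication by taking $Q$ local steps per round.

Their theorem assumes $1-\eta L-\eta^2L_{max}^2Q^2\ge0$, where $\eta$ is the learning rate and $L,L_{max}$ are smoothness constants. This caps $\eta Q$, the amount of local optimization in a round. Later multi-tier analyses [2, 3] and the single-tier analysis [4] have similar caps. The authors of [4] also report failures at large $Q$ in two-party experiments.

A standard remedy is to scale the aggregated update, as with the server step size of horizontal learning [5]. For convex losses, parallel block updates decrease the loss whenever the scalings sum to at most one. This averaging principle underlies parallel subspace correction [6] and CoCoA [7]. Larger scalings have been justified by changing the local problems [8], or by again tying $\eta$ to $Q$ [9]. For quadratics, the classical block Jacobi argument permits a sum of two. To our knowledge, the correct range for general convex losses was not known.

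We make four contributions:

1. We characterize the hub step sizes that give convergence for every $Q$ and every smooth convex loss.
2. We prove a stochastic convergence rate beyond the averaging range, with no cap on $\eta Q$.
3. We construct counterexamples for all remaining step sizes, using at most three parameters per silo.
4. We show that unmodified TDCD with two silos can diverge on a strongly convex loss whenever $\eta QL\ge34$. So the cap in [1] can be relaxed only by a constant factor, even in this case.

## 2. System Model and Problem Formulation

### 2.1. System Architecture and Training Data

We use the network of [1]. There are $N$ silos, each with one hub and $K$ clients. Features are divided among silos, and a silo's samples are divided among its clients. The model is $\theta=(\theta_{(1)},\dots,\theta_{(N)})$, and silo $j$ trains $\theta_{(j)}$. We write $\nabla_{(j)}$ for the partial gradient in block $j$. The map $U_j$ places a vector in block $j$ and zeros elsewhere.

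### 2.2. Loss Function

Our positive results hold for any smooth convex loss $\mathcal L$ that is bounded below. Our counterexamples have the partially separable form used in [1],

$$\mathcal L(\theta)=\frac1M\sum_{i=1}^M f\Big(\sum_{j=1}^N\mathbf X^{(i)}_{(j)}\theta_{(j)},\ \mathbf y^{(i)}\Big)+\frac\lambda2\|\theta\|^2,\qquad\lambda\ge0 .$$

In each of them, the intermediate information $\mathbf X^{(i)}_{(j)}\theta_{(j)}$ has dimension at most three.

## 3. The Algorithm

We give hub $j$ a step size $\gamma_j>0$. The original TDCD is the case $\gamma_1=\dots=\gamma_N=1$.

**Algorithm 1: TDCD with hub step sizes.** In round $r=1,2,\dots$, all silos do the following in parallel.

1. The hubs exchange intermediate information computed at $\theta^{r-1}$.
2. Each client of silo $j$ starts from $\theta^{r-1}_{(j)}$ and takes $Q$ stochastic gradient steps of size $\eta$. The other blocks stay frozen.
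3. Hub $j$ computes the average displacement $d_j^r$ of its clients and sets $\theta^r_{(j)}=\theta^{r-1}_{(j)}+\gamma_jd_j^r$.

The scaling needs no extra communication. Throughout, we write

$$S=\sum_{j=1}^N\gamma_j,\qquad w_j=\frac{\gamma_j}S,\qquad\tau=\eta Q,\qquad H_Q=\sum_{q=1}^Q\frac1q\le1+\ln Q .$$

## 4. Convergence Analysis

We add convexity to the assumptions of [1].

**Assumption 1.** $\mathcal L$ is convex and $\nabla\mathcal L$ is $L$-Lipschitz.

**Assumption 2.** $\mathcal L\ge\mathcal L_{inf}>-\infty$.

**Assumption 3.** Given all earlier iterations, each client's stochastic gradient is an unbiased estimate of $\nabla_{(j)}\mathcal L$ at its current point, with variance at most $\sigma_{max}^2$.

Gradients are *exact* if $\sigma_{max}=0$. We call $\gamma=(\gamma_1,\dots,\gamma_N)$ *safe* if exact gradients give $\nabla\mathcal L(\theta^r)\to0$ for every loss satisfying Assumptions 1 and 2, every initial point, every $\eta<1/L$ and every $Q$. All proofs are in Appendix A.

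**Theorem 4.1.** *The vector $\gamma$ is safe if and only if*

$$S\le\frac32\qquad\text{and}\qquad S-\gamma_j\le1\quad\text{for every }j.\tag{1}$$

*In particular, a common hub step size is safe if and only if it is at most $\min\{\frac3{2N},\frac1{N-1}\}$.*

| Common hub step size | $N=1$ | $N=2$ | $N=3$ | $N\ge4$ |
|---|---|---|---|---|
| Classical sufficient value | $1$ | $1/2$ | $1/3$ | $1/N$ |
| **Exact threshold, convex losses** | $3/2$ | $3/4$ | $1/2$ | $1/(N-1)$ |
| Exact threshold, convex quadratics | $2$ | $1$ | $2/3$ | $2/N$ |

For $N\ge3$, the first condition in (1) follows from the others. For $N=2$, it is the only condition that excludes the original TDCD. Theorem 4.1 follows from the next two results.

**Theorem 4.2.** *Let Assumptions 1–3 hold, let $\eta<1/L$, and let $S-\gamma_j\le1$ for all $j$.*

*(a) If gradients are exact and $(2S-3)H_Q<1-\eta L$, then $\sum_r\|\nabla\mathcal L(\theta^r)\|^2<\infty$.*

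*(b) Suppose $S\ge1$ and $\delta:=\min\{3-2S,\ \min_j(1-S+\gamma_j)/\gamma_j\}>0$. Set $\bar\theta^0=\theta^0$ and $\bar\theta^r=\theta^{r-1}+(\theta^r-\theta^{r-1})/S$. Then, for all $Q$, $K$ and $R$,*

$$\frac1R\sum_{r=0}^{R-1}\sum_{j=1}^Nw_j\,\mathbb E\|\nabla_{(j)}\mathcal L(\bar\theta^r)\|^2\le\frac2\delta\Big(2L+\frac1{\eta Q}\Big)\Big(\frac{\mathcal L(\theta^0)-\mathcal L_{inf}}R+\eta\sigma_{max}^2H_Q\Big).\tag{2}$$

For equal hub steps and $\eta QL\ge1$, the resulting noise floor for the squared gradient norm is $O(NL\eta\sigma_{max}^2H_Q/\delta)$. The floor stated in [1] grows as $N^2Q^2$. Unlike that bound, (2) has no term that improves with $K$.

**Theorem 4.3.** *Suppose $\gamma$ violates (1). There is a finite $\tau_0(\gamma)$ with the following property. Whenever $\eta\le1/L$ and $\eta QL\ge\tau_0$, there are a loss satisfying Assumptions 1 and 2 and an initial point for which exact gradients give*

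$$\liminf_{r\to\infty}\|\nabla\mathcal L(\theta^r)\|>0 .$$

*Each block has dimension at most three. If $S\ne2$, one loss and one nonempty open set of initial points serve for all such $\eta$ and $Q$. If $S=\frac32+\epsilon$ with $0<\epsilon\le\frac14$, one can take $\tau_0=N\exp(O(\epsilon^{-1}\ln\epsilon^{-1}))$.*

These theorems also show how quickly the threshold is approached. Take two silos with common step $\frac34+\epsilon$ and $\eta=1/(2L)$. As $\epsilon\to0$, the smallest $Q$ at which convergence can fail lies between $\exp(\Omega(\epsilon^{-1}))$ and $\exp(O(\epsilon^{-1}\ln\epsilon^{-1}))$. For the original algorithm, a few dozen local steps suffice.

**Theorem 4.4.** *Let $N=2$ and $\gamma_1=\gamma_2=1$, with exact gradients.*

*(a) If $\eta L(Q+2)<4$, then $\nabla\mathcal L(\theta^r)\to0$ under Assumptions 1 and 2.*

*(b) If $\eta LQ\ge34$, there are a strongly convex $L$-smooth loss on $\mathbb R^2\times\mathbb R^2$ and an initial point for which $\|\theta^r\|$ grows geometrically.*

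The last result explains the role of the function class. Its first part is the classical block Jacobi argument.

**Proposition 4.5.** *Let gradients be exact.*

*(a) If only convex quadratics are allowed, $\gamma$ is safe if and only if $S\le2$.*

*(b) Without convexity, no common hub step size is safe for two silos.*

## 5. Counterexamples

### 5.1. Losses

In each example, every client holds a copy of the same samples and uses all of them at each step. Gradients are then exact for every $K$.

**Two interlocked half circles ($\frac32<S<2$).** The loss is $h(\sum_j\theta_{(j)})$, with $h$ convex on $\mathbb R^3$. Gradient descent on $h$ nearly follows a half circle from $3e_1$ to $-e_1$. In a perpendicular plane, it nearly follows a half circle from $-3e_1$ to $e_1$. Each arc ends at the center of the other. Multiplying the displacement by $3/2$ carries the start of one arc to the start of the other.

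**Regression with two samples ($S-\gamma_j>1$).** One sample has zero loss on a slab. The second sample makes silo $j$ stop at the near face of the slab, while every other silo crosses to the far face. The loss is strongly convex, with one parameter per silo.

**A logarithmic spiral ($S=2$).** Gradient descent on a strongly convex function of two variables spirals around its minimizer. After between a quarter and a half turn, doubling the displacement increases the distance to the minimizer.

These constructions draw on earlier ideas. Spiraling gradient curves of convex functions appear in [10], and nested convex sets are used to build optimization counterexamples in [11]. Rotating a vector by many projections, with little loss of length, is a classical device; see, for example, [12].

### 5.2. Results

The two kinds of constraint in (1) have different causes. The two-sample example also fails when clients minimize their local problems exactly, so the constraints $S-\gamma_j\le1$ come from updating blocks in parallel.

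The constraint $S\le\frac32$ comes from the curved paths of gradient descent. With exact local minimization, the bound (2) holds without it (see the remark in A.3). Consider two silos with a common step in $(\frac34,1)$. One local step gives a convergence guarantee, and so does exact local minimization, but a long run of gradient steps does not.

## 6. Conclusion

The restriction $\eta Q=O(1/L)$ is necessary for TDCD even with two silos and a strongly convex loss. For convex losses, hub step sizes remove it exactly when they satisfy (1). Two questions remain open: the exact constant in Theorem 4.4, and whether the noise term in (2) can be made to improve with $K$.

## References

[1] A. Das and S. Patterson, "Multi-tier federated learning for vertically partitioned data," *ICASSP*, 2021. arXiv:2102.03620.

[2] A. Das, T. Castiglia, S. Wang, and S. Patterson, "Cross-silo federated learning for multi-tier networks with vertical and horizontal data partitioning," *ACM TIST*, 2022. arXiv:2108.08930.

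[3] C. Yu, S. Shen, S. Wang, K. Zhang, and H. Zhao, "Communication-efficient hybrid federated learning for e-health with horizontal and vertical data partitioning," arXiv:2404.10110, 2024.

[4] Y. Liu et al., "A communication-efficient collaborative learning framework for distributed features," arXiv:1912.11187, 2019.

[5] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," *ICML*, 2020.

[6] X.-C. Tai and J. Xu, "Global and uniform convergence of subspace correction methods for some convex optimization problems," *Math. Comp.*, 2002.

[7] M. Jaggi et al., "Communication-efficient distributed dual coordinate ascent," *NIPS*, 2014.

[8] C. Ma et al., "Adding vs. averaging in distributed primal-dual optimization," *ICML*, 2015.

[9] A. Khaled et al., "Understanding outer optimizers in Local SGD: Learning rates, momentum, and acceleration," 2025.

[10] A. Daniilidis, O. Ley, and S. Sabourau, "Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions," *J. Math. Pures Appl.*, 2010.

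[11] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Math. Program.*, 2022. arXiv:2001.07999.

[12] E. Kopecká and V. Müller, "A product of three projections," *Studia Math.*, 2014.

[13] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[14] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," *ICML*, 2013.

## Appendix A. Proofs of the Theorems and Supporting Lemmas

### A.1. Notation

The point reached by silo $j$ in round $r$, before scaling, is $z_j^r=\theta^{r-1}+U_jd_j^r$. We set $d_j^0=0$ and $z_j^0=\theta^0$. Then $\bar\theta^r=\sum_jw_jz_j^r$ for all $r\ge0$.

We use two standard consequences of [13, Theorem 2.1.5] for a convex $L$-smooth function $\phi$. A gradient step of size at most $2/L$ is nonexpansive, and

$$B_u(z):=\phi(z)-\phi(u)-\langle\nabla\phi(u),z-u\rangle\ge\frac1{2L}\|\nabla\phi(z)-\nabla\phi(u)\|^2.\tag{3}$$

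### A.2. Supporting Lemmas

**Lemma 1.** *Fix a round and a silo, and condition on the earlier rounds. Let $\phi$ be the loss as a function of this silo's block, $x_0$ its starting value, and $d$ the average displacement. If $\eta<1/L$, then for every fixed $u$,*

$$\mathbb E\Big[\phi(x_0+d)+\frac{\|d\|^2+2\langle d,x_0-u\rangle}{2\tau}\Big]\le\phi(u)+\eta\sigma_{max}^2H_Q.\tag{4}$$

*With exact gradients, the right side can be replaced by $\phi(u)-E$, where*

$$E\ge\frac{\eta(1-\eta L)}{2Q}\|\nabla\phi(x_0)\|^2\qquad\text{and}\qquad E\ge\frac{1-\eta L}{H_Q}\cdot\frac{\|d\|^2}{2\tau}.\tag{5}$$

*Proof.* The bracket in (4) is convex in $d$, so it suffices to treat one client. Let $x_q$ be its iterates, $g_q=\nabla\phi(x_q)$, and $\mathbb E_q$ the expectation given the first $q$ steps. Smoothness and convexity give

$$\mathbb E_q\phi(x_{q+1})\le\phi(x_q)-\eta\|g_q\|^2+\tfrac{L\eta^2}2(\|g_q\|^2+\sigma_{max}^2),$$

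$$\mathbb E_q\|x_{q+1}-u\|^2\le\|x_q-u\|^2-2\eta(\phi(x_q)-\phi(u))+\eta^2(\|g_q\|^2+\sigma_{max}^2).$$

Combining these, for any $u$ determined by the first $q$ steps,

$$\mathbb E_q\Big[\phi(x_{q+1})+\frac{\|x_{q+1}-u\|^2}{2\eta}\Big]\le\phi(u)+\frac{\|x_q-u\|^2}{2\eta}-\frac{\eta(1-\eta L)}2\|g_q\|^2+\eta\sigma_{max}^2.\tag{6}$$

We pass to the last iterate by the suffix argument of [14]. Let $A_k=\frac1k\sum_{q=Q-k+1}^Q\mathbb E\phi(x_q)$. For $k<Q$, summing (6) over the last $k$ steps with $u=x_{Q-k}$ gives $A_k\le\mathbb E\phi(x_{Q-k})+\eta\sigma_{max}^2$. Hence $A_k\le A_{k+1}+\eta\sigma_{max}^2/(k+1)$, and

$$\mathbb E\phi(x_Q)=A_1\le A_Q+\eta\sigma_{max}^2(H_Q-1).$$

Summing (6) over all $Q$ steps bounds $A_Q$ and yields (4).

With exact gradients, all clients coincide. Each step decreases $\phi$ by at least $\frac\eta2\|g_q\|^2$, so

$$\sum_{q=1}^Q(\phi(x_q)-\phi(x_Q))\ge\frac\eta2\sum_{q=0}^{Q-1}q\|g_q\|^2 .$$

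Together with the sum of (6), this proves the improved inequality with

$$E=\frac{\eta(1-\eta L)}{2Q}\sum_{q=0}^{Q-1}(q+1)\|g_q\|^2 .$$

The term $q=0$ gives the first bound in (5). The second follows from the Cauchy–Schwarz inequality $\|d\|^2\le\eta^2H_Q\sum_q(q+1)\|g_q\|^2$. ∎

When $S>1$, the new model can lie outside the convex hull of the points $z_l^r$. The next lemma shows that each silo can return to this hull by moving only its own block.

**Lemma 2.** *Let $S-\gamma_j\le1$ for all $j$, and set $u_j^r=\theta^r-(S-1)U_jd_j^r$. There are numbers $\Gamma_j^r\ge0$ such that*

$$\sum_jw_j\mathcal L(u_j^r)=\sum_jw_j\big(\mathcal L(z_j^r)-\Gamma_j^r\big).$$

*Under the hypotheses of Theorem 4.2(b), $\Gamma_j^r\ge\frac\delta{2L}\|\nabla\mathcal L(\bar\theta^r)-\nabla\mathcal L(u_j^r)\|^2$.*

*Proof.* Let $\lambda_{jl}=\gamma_l$ for $l\ne j$, and $\lambda_{jj}=1-S+\gamma_j$. These numbers are nonnegative, and direct substitution gives

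$$\sum_l\lambda_{jl}=1,\qquad\sum_jw_j\lambda_{jl}=w_l,\qquad u_j^r=\sum_l\lambda_{jl}z_l^r .$$

Define $\Gamma_j^r=\sum_l\lambda_{jl}\mathcal L(z_l^r)-\mathcal L(u_j^r)$. The identity follows, and $\Gamma_j^r=\sum_l\lambda_{jl}B_{u_j^r}(z_l^r)\ge0$.

Under the further hypotheses, $\delta\le1$ and $\lambda_{jl}\ge\delta\gamma_l\ge\delta w_l$. Since $B_u$ is nonnegative and convex, $\Gamma_j^r\ge\delta B_{u_j^r}(\bar\theta^r)$. Now apply (3). ∎

### A.3. Proof of Theorem 4.2

If $S<1$, only part (a) applies, and convexity gives

$$\mathcal L(\theta^r)\le(1-S)\mathcal L(\theta^{r-1})+\sum_j\gamma_j\mathcal L(z_j^r)\le\mathcal L(\theta^{r-1})-\frac\eta2\sum_j\gamma_j\|\nabla_{(j)}\mathcal L(\theta^{r-1})\|^2 .$$

Summing over $r$ proves the claim.

Now let $S\ge1$, and define the potential

$$V_r=\sum_jw_j\Big(\mathcal L(z_j^r)+\frac{S-1}{2\tau}\|d_j^r\|^2\Big).$$

Then $V_0=\mathcal L(\theta^0)$ and $V_r\ge\mathcal L_{inf}$.

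Fix $r\ge1$ and $\beta\ge0$, and let $G_j=\nabla_{(j)}\mathcal L(u_j^{r-1})$. The point $u_j^{r-1}-\beta U_jG_j$ agrees with $\theta^{r-1}$ outside block $j$. We take its $j$th block as $u$ in Lemma 1. Then

$$x_0-u=(S-1)d_j^{r-1}+\beta G_j,\qquad\phi(u)\le\mathcal L(u_j^{r-1})-\big(\beta-\tfrac{L\beta^2}2\big)\|G_j\|^2 .$$

The constant $3/2$ enters through the inequality

$$\|d_j^r\|^2+2(S-1)\langle d_j^r,d_j^{r-1}\rangle\ge(3-2S)\|d_j^r\|^2+(S-1)\big(\|d_j^r\|^2-\|d_j^{r-1}\|^2\big).$$

Multiply (4) by $w_j$, sum over $j$, and apply Lemma 2. This gives

$$\mathbb E[V_r-V_{r-1}]\le\eta\sigma_{max}^2H_Q-\sum_jw_j\,\mathbb E\Big[\Gamma_j^{r-1}+\big(\beta-\tfrac{L\beta^2}2\big)\|G_j\|^2+\frac{(3-2S)\|d_j^r\|^2+2\beta\langle d_j^r,G_j\rangle}{2\tau}\Big].\tag{7}$$

*Part (a).* Take $\beta=0$ and retain the terms $E=E_j^r$ from Lemma 1. The second bound in (5) gives

$$V_r\le V_{r-1}-\Big(1-\frac{(2S-3)_+H_Q}{1-\eta L}\Big)\sum_jw_jE_j^r .$$

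The factor in parentheses is positive, so $\sum_rE_j^r<\infty$ for each $j$. The first bound in (5) finishes the proof.

*Part (b).* We have $(3-2S)\|d\|^2+2\beta\langle d,G_j\rangle\ge-\beta^2\|G_j\|^2/\delta$ for every $d$. Choose $1/\beta=L+1/(\delta\tau)$. By Lemma 2, the bracket in (7) is at least

$$\frac\delta{2L}\|\nabla_{(j)}\mathcal L(\bar\theta^{r-1})-G_j\|^2+\frac\beta2\|G_j\|^2\ge\frac{\|\nabla_{(j)}\mathcal L(\bar\theta^{r-1})\|^2}{2(L/\delta+1/\beta)}\ge\frac{\delta\,\|\nabla_{(j)}\mathcal L(\bar\theta^{r-1})\|^2}{2(2L+1/\tau)} .$$

Summing (7) over $r=1,\dots,R$ gives (2). ∎

*Remark.* If clients return exact minimizers, (4) is replaced by $\phi(x_0+d)\le\phi(u)$. All terms containing $1/\tau$ or $\sigma_{max}$ then disappear. The same proof gives (2) without those terms, and with $3-2S$ omitted from the definition of $\delta$.

### A.4. Lemmas for the Counterexamples

Suppose $\mathcal L(\theta)=h(s)$ with $s=\sum_j\theta_{(j)}$, and let $F(x)=x-\eta\nabla h(x)$. Every silo has displacement $F^Q(s)-s$, so one round maps $s$ to

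$$s^+=(1-S)s+S\,F^Q(s).\tag{8}$$

If $h$ is $\ell$-smooth, then $\mathcal L$ is $N\ell$-smooth.

The first lemma shows that gradient descent can imitate successive projections.

**Lemma 3.** *Let $C_0\supseteq\dots\supseteq C_n$ be nonempty compact convex sets with projections $\Pi_i$. Let $\mathcal B$ be bounded, and let $\Delta$ be the diameter of $\mathcal B\cup C_0$. For $0<\xi\le\frac12$, define*

$$h(x)=\frac12\sum_{i=0}^nc_i\operatorname{dist}(x,C_i)^2,\qquad c_i=\xi^{2i+1}.$$

*Then $h$ is convex and $1$-smooth. If $\eta\le1$ and $\eta Q\ge4\xi^{-2n-2}$, then*

$$\|F^Q(x)-\Pi_n\cdots\Pi_0x\|\le5(n+1)\xi\Delta\qquad\text{for all }x\in\mathcal B .$$

*Proof.* The $i$th term is convex, with $c_i$-Lipschitz gradient $c_i(x-\Pi_ix)$. Since $\sum_ic_i\le1$, the function $h$ is $1$-smooth and $F$ is nonexpansive.

Let $y_{-1}=x$ and $y_i=\Pi_iy_{i-1}$. Fix $i$, and set $v_k=y_i+(1-\eta c_i)^k(y_{i-1}-y_i)$. Each $v_k$ lies on the segment $[y_{i-1},y_i]$. It therefore belongs to every $C_l$ with $l<i$, and $\Pi_iv_k=y_i$. Hence

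$$\|F(v_k)-v_{k+1}\|\le\eta\Delta\sum_{l>i}c_l .$$

By nonexpansiveness,

$$\|F^k(y_{i-1})-y_i\|\le\Delta\Big(e^{-k\eta c_i}+k\eta\sum_{l>i}c_l\Big).$$

Take $k_i=\lceil1/(\eta\xi c_i)\rceil$, so that $\eta k_i\le2/(\xi c_i)$. Since $\sum_{l>i}c_l\le2\xi^2c_i$, the right side at $k=k_i$ is at most $\Delta(e^{-1/\xi}+4\xi)\le5\xi\Delta$. For $i=n$ the sum is empty, so this bound holds for every $k\ge k_n$.

Finally, $\eta\sum_ik_i\le4\xi^{-2n-2}\le\eta Q$. Split the $Q$ steps into $n+1$ phases of lengths $k_i$, giving all spare steps to the last phase. By nonexpansiveness, the total error is at most the sum of the phase errors. ∎

The next lemma builds the two half circles. Let $J(x_1,x_2,x_3)=(-x_1,x_3,x_2)$. For $n\ge3$ and $0\le i\le n$, define

$$\kappa=\cos\frac\pi n,\qquad\varphi_i=\frac{i\pi}n,\qquad p_i=e_1+2\kappa^i(\cos\varphi_i,\sin\varphi_i,0),\qquad C_i=\operatorname{conv}\{p_l,Jp_l:i\le l\le n\}.$$

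These sets are nested and invariant under $J$. Also $p_0=3e_1$ and $p_n=-ce_1$, where $c=2\kappa^n-1\in[1-\pi^2/n,\,1]$.

**Lemma 4.** *For $1\le i\le n$, we have $\Pi_ip_{i-1}=p_i$. If $a\ge3+4\epsilon$ and $\|x-ae_1\|\le\epsilon/n^2$, then $\Pi_0x=p_0$.*

*Proof.* Let $\nu_i=(\sin\varphi_i,-\cos\varphi_i,0)$. Then $p_{i-1}-p_i=2\kappa^{i-1}\sin(\pi/n)\,\nu_i$ and $\langle\nu_i,p_i-e_1\rangle=0$. For $l\ge i$,

$$\langle\nu_i,p_l-p_i\rangle=2\kappa^l\sin(\varphi_i-\varphi_l)\le0,\qquad\langle\nu_i,Jp_l-p_i\rangle=-2\sin\varphi_i\,(1+\kappa^l\cos\varphi_l)\le0 .$$

So $p_{i-1}-p_i$ is an outer normal to $C_i$ at $p_i$. This proves the first claim.

Every generator $v\ne p_0$ of $C_0$ has $\|v\|\le3$ and first coordinate at most $1+2\kappa\le3-4/n^2$. Therefore

$$\langle x-p_0,v-p_0\rangle\le-\frac{16\epsilon}{n^2}+\frac{6\epsilon}{n^2}\le0,$$

which proves the second. ∎

For the spiral, identify $\mathbb R^2$ with $\mathbb C$. Let $\mathcal G=\{\pm e^{(3+\mathrm i)t}:t\in\mathbb R\}$, which is a group under multiplication.

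**Lemma 5.** *Fix $\eta$ and $Q$. For each $\alpha\in[\pi/2,\pi]$ there is a nonnegative convex function $h_\alpha$ on $\mathbb C$ that is $\frac{16\pi}{3\tau}$-smooth and satisfies*

$$F^Q(1)=e^{-(3+\mathrm i)\alpha},\qquad\nabla h_\alpha(gx)=g\nabla h_\alpha(x)\quad(g\in\mathcal G).$$

*Its gradient is jointly continuous in $\alpha$ and $x$.*

*Proof.* For $x=\rho e^{\mathrm i\varphi}$, let $\chi=2\varphi-\frac23\ln\rho$. Define $\psi(x)=\frac12\rho^2\sin\chi$ and $\psi(0)=0$. Then

$$\nabla\psi(x)=x\big(\sin\chi-\tfrac13\cos\chi+\mathrm i\cos\chi\big),\qquad\nabla\psi(0)=0 .$$

Multiplication by $g\in\mathcal G$ preserves $\chi$ modulo $2\pi$, so it commutes with $\nabla\psi$.

Away from the origin, the Hessian in the polar frame is $\begin{pmatrix}m_0+m_1&m_2\\m_2&m_0-m_1\end{pmatrix}$, where

$$9m_0=-\sin\chi-6\cos\chi,\qquad9m_1=8\sin\chi-3\cos\chi,\qquad9m_2=6\sin\chi+9\cos\chi .$$

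We have $81m_0^2\le37$ and $81(m_1^2+m_2^2)=100\sin^2\chi+90\cos^2\chi+30\sin2\chi\le130$. The Hessian therefore has norm at most $(\sqrt{37}+\sqrt{130})/9<2$. Since $\nabla\psi$ is continuous at the origin, it is $2$-Lipschitz on $\mathbb C$.

Let $t=\alpha/Q$, and set $h_\alpha=\frac a2|x|^2+b\psi$, where

$$\eta b=e^{-3t}\sin t\ge0,\qquad\eta(a-b/3)=1-e^{-3t}\cos t .$$

The last quantity is at most $3t$, because its derivative is at most $e^{-3t}(3+t)\le3$. Consequently,

$$\eta(a-2b)\ge1-e^{-3t}\big(1+\tfrac53t\big)>0,\qquad\eta(a+2b)\le3t+\tfrac73t\le\frac{16\pi}{3Q}.$$

This proves convexity and the smoothness bound. The minimum of $h_\alpha$ is $0$, at the origin.

For $x\in\mathcal G$ we have $\chi\equiv0$, so

$$F(x)=\big(1-\eta(a-b/3)-\mathrm i\eta b\big)x=e^{-(3+\mathrm i)t}x\in\mathcal G .$$

Iterating $Q$ times from $x=1$ finishes the proof. ∎

### A.5. Proof of Theorem 4.3

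Multiplying a loss by a constant is equivalent to rescaling $\eta$. In Cases 1–3 it therefore suffices to give one loss, with some smoothness constant $L_0$, that fails for all $\eta\le1/L_0$ once $\tau$ is large.

**Case 1: $\frac32<S<2$.** Let $\epsilon=S-\frac32$, $n=\lceil10/\epsilon\rceil$, and $a=Sc/(2-S)$. Then

$$(2-S)(a-3)=4\epsilon-S(1-c)\ge2\epsilon,$$

so $a\ge3+4\epsilon$. Let $\mathcal B$ be the closed ball of radius $\varrho=\epsilon/n^2$ around $ae_1$. By Lemma 4, $\Pi_n\cdots\Pi_0$ equals $-ce_1$ throughout $\mathcal B$.

Take $h$ from Lemma 3, with

$$\xi=\frac{(2-S)\varrho}{5S(n+1)\Delta},$$

and let $\mathcal L(\theta)=h(\sum_j\theta_{(j)})$ and $L_0=N$. If $s\in\mathcal B$ and $\tau\ge4\xi^{-2n-2}$, then (8) gives

$$\|s^++ae_1\|=\big\|(1-S)(s-ae_1)+S(F^Q(s)+ce_1)\big\|\le(S-1)\varrho+(2-S)\varrho=\varrho .$$

Thus a round maps $\mathcal B$ into $J\mathcal B$. Since $h\circ J=h$, it also maps $J\mathcal B$ into $\mathcal B$. Both balls are compact and disjoint from $C_n$, the set of minimizers of $h$. The gradient therefore stays bounded away from zero.

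We may take $\tau_0=4N\xi^{-2n-2}$. For $\epsilon\le\frac14$ we have $a\le7$, so $1/\xi$ is bounded by a polynomial in $1/\epsilon$. This gives the stated estimate of $\tau_0$.

**Case 2: $S<2$ and $S-\gamma_j>1$ for some $j$.** Relabel so that $j=N$, and write $S'=S-\gamma_N>1$. The blocks are scalars. Let $t(\theta)=\sum_j\theta_{(j)}$, $v=\mathbf 1+\zeta e_N$, and $W=vv^\top+I$. Define

$$\mathcal L(\theta)=\tfrac12\big(|t(\theta)|-1\big)_+^2+\tfrac\lambda2\,\theta^\top W\theta .$$

This has the form of Section 2.2, with $f(u,y)=(|u|-y)_+^2$ and the two samples $(\mathbf 1,1)$ and $(\sqrt\lambda\,v,0)$. We will choose $\zeta$ large and then $\lambda>0$ small.

We first identify the exact local minimizers. Let $b=(1,\dots,1,-1)$ and $A=\mathbf 1\mathbf 1^\top+\lambda W$, and set

$$z_j(\theta)=\theta-\frac{(A\theta+b)_j}{A_{jj}}\,e_j .$$

Then $t(z_j)+b_j+\lambda(Wz_j)_j=0$. Suppose that

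$$b_j(Wz_j)_j>0\quad\text{for every }j.\tag{9}$$

It follows that $t(z_j)<-1$ for $j<N$, and $t(z_N)>1$. In both cases $\nabla_{(j)}\mathcal L(z_j)=0$, so $z_j$ is the exact minimizer for silo $j$. Wherever (9) holds, a round with exact minimization is therefore

$$T(\theta)=\theta-P(A\theta+b),\qquad P=\operatorname{diag}(\gamma_j/A_{jj}).$$

At $\lambda=0$, the eigenvalues of $PA$ are $0$ and $S<2$. Hence, for small $\lambda\ge0$, the equation $T(\theta)=-\theta$ has a unique solution $\theta_\lambda$, which is continuous in $\lambda$. At $\lambda=0$ its coordinates are

$$(\theta_0)_j=\frac{\gamma_j}2(t_0+b_j),\qquad t_0=\frac{S'-\gamma_N}{2-S}>1 .$$

The last inequality is equivalent to $S'>1$.

We check (9) at $\lambda=0$ and $\theta=\theta_0$, where the points $z_j$ do not depend on $\zeta$.

- For $j<N$, the last coordinate of $z_j$ is $\gamma_N(t_0-1)/2>0$.
- The last coordinate of $z_N$ is $1-S'(t_0+1)/2<0$.

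Since $(Wz_j)_j=v_j\big(t(z_j)+\zeta(z_j)_N\big)+(z_j)_j$, condition (9) holds for large $\zeta$. Fix such a $\zeta$.

Now fix $\lambda>0$ so small that (9) holds at $\theta_\lambda\ne0$ and all eigenvalues of $PA$ are below $2$. These eigenvalues are positive because $P,A\succ0$. The matrix $I-PA$ is self-adjoint for the $A$-inner product, so $T$ is a strict contraction in the $A$-norm.

Choose a closed $A$-ball $\mathcal B$ around $\theta_\lambda$ that excludes $0$ and on which (9) holds. Then $T(\mathcal B)$ lies in a strictly smaller ball concentric with $-\mathcal B$.

The loss is $\lambda$-strongly convex, so $Q$ local steps end within $e^{-\lambda\tau}\|\theta-z_j\|$ of $z_j$. This error tends to zero uniformly on $\mathcal B$. For all large $\tau$, an actual round therefore maps $\mathcal B$ into $-\mathcal B$. Since $\mathcal L$ is even, it also maps $-\mathcal B$ into $\mathcal B$. Neither ball contains the unique minimizer $0$, so the gradient stays bounded away from zero.

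**Case 3: $S>2$.** Take $h(s)=s^2/2$. By (8), each round multiplies $s$ by $1-S+S(1-\eta)^Q$. This is less than $-1$ for large $\tau$.

**Case 4: $S=2$.** Take $h=h_\alpha$ from Lemma 5. The loss is $L$-smooth when $\tau L\ge17N$. Starting from $s^0=1$, equation (8) gives $s^1=-m(\alpha)$, where

$$m(\alpha)=1-2e^{-(3+\mathrm i)\alpha}.$$

On $[\pi/2,\pi]$ we have $\operatorname{Re}m\ge1$ and $|m|>1$. Consider the continuous function $\ln|m|-3\arg m$.

- At $\alpha=\pi$ it is positive, because $m$ is real and greater than $1$.
- At $\alpha=\pi/2$ we have $m=1+\mathrm iy$ with $0<y<1$, so it is at most $y^2/2-3\arctan y<0$.

It therefore vanishes at some $\alpha$, and then $m\in\mathcal G$. A round commutes with multiplication by elements of $\mathcal G$, so $s^r=(-m)^r$. Both $|s^r|$ and $|\nabla h_\alpha(s^r)|=|m|^r|\nabla h_\alpha(1)|$ tend to infinity.

The four cases cover every violation of (1). Together with Theorem 4.2(a), this also proves Theorem 4.1. ∎

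### A.6. Proof of Theorem 4.4

*(a)* The pairs $(\theta^{r-1},\theta^r)$ and $(z_1^r,z_2^r)$ have the same midpoint. Applying smoothness to the first pair and convexity to the second gives

$$\mathcal L(\theta^r)+\mathcal L(\theta^{r-1})\le\mathcal L(z_1^r)+\mathcal L(z_2^r)+\tfrac L4\big(\|d_1^r\|^2+\|d_2^r\|^2\big).$$

Let $\Sigma_j$ be the sum of the squared norms of silo $j$'s $Q$ local gradients. Then $\mathcal L(z_j^r)\le\mathcal L(\theta^{r-1})-\eta(1-\eta L/2)\Sigma_j$ and $\|d_j^r\|^2\le\eta^2Q\Sigma_j$. Hence

$$\mathcal L(\theta^r)\le\mathcal L(\theta^{r-1})-\eta\Big(1-\frac{\eta L(Q+2)}4\Big)(\Sigma_1+\Sigma_2).$$

Since $\Sigma_1+\Sigma_2\ge\|\nabla\mathcal L(\theta^{r-1})\|^2$, summing over $r$ proves the claim.

*(b)* Let

$$\mathcal L(\theta)=h_\alpha(\theta_{(1)}+\theta_{(2)})+\tfrac\lambda2\|\theta\|^2,\qquad\theta^0=(\tfrac12,\tfrac12)\in\mathbb C^2 .$$

Because $32\pi/3<34$, this loss is $L$-smooth and strongly convex for all small $\lambda>0$. By symmetry the two blocks remain equal, so $\theta^1=-m_\lambda(\alpha)\theta^0$ for some complex number $m_\lambda(\alpha)$.

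This number is jointly continuous in $(\lambda,\alpha)$, and it equals $m(\alpha)$ from Case 4 when $\lambda=0$. So for small $\lambda>0$ we still have $\operatorname{Re}m_\lambda>0$ and $|m_\lambda|>1$ on $[\pi/2,\pi]$. The function $\ln|m_\lambda|-3\arg m_\lambda$ also still changes sign there. Choose $\alpha$ with $m_\lambda(\alpha)\in\mathcal G$.

The gradient of the regularizer commutes with multiplication by elements of $\mathcal G$, so the whole round does too. Therefore $\theta^r=(-m_\lambda)^r\theta^0$ for all $r$. ∎

### A.7. Proof of Proposition 4.5

*(a)* Necessity is Case 3 above. For sufficiency, let $A$ be the Hessian and $A_j$ its diagonal blocks. Write $g_j=\nabla_{(j)}\mathcal L(\theta)$ and $W_j=\eta\sum_{q<Q}(I-\eta A_j)^q$. Then $d_j=-W_jg_j$ and $I-A_jW_j=(I-\eta A_j)^Q$. By convexity of the quadratic form and $S\le2$,

$$\mathcal L(\theta^+)-\mathcal L(\theta)\le\sum_j\gamma_j\Big(\langle g_j,d_j\rangle+\frac S2\langle d_j,A_jd_j\rangle\Big)\le-\sum_j\gamma_j\langle g_j,W_j(I-\eta A_j)^Qg_j\rangle .$$

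The right side is at most $-\eta(1-\eta L)^Q\sum_j\gamma_j\|g_j\|^2$. Summing over rounds proves convergence.

*(b)* Take $\mathcal L(x,y)=L\sin x\sin y$. It is bounded, and its Hessian has eigenvalues $L\cos(x+y)$ and $-L\cos(x-y)$. With common hub step $\gamma$, a round maps $(x,x)$ to $(T(x),T(x))$. The map $T$ is smooth and odd, with $T'(0)=1-\gamma\eta QL$ and $T(\pi/2)=\pi/2$.

If $\gamma\eta QL>2$, the intermediate value theorem gives $x\in(0,\pi/2)$ with $T(x)=-x$. This is a two-cycle on which the gradient is nonzero. ∎
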